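# Size bounds for simultaneous approximation by deep ReLU networks, with an application to Kolmogorov–Arnold superpositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Very deep ReLU networks approximate a univariate $\alpha$-Hölder function to accuracy $\epsilon$ with $W_1\asymp\epsilon^{-1/(2\alpha)}$ weights. We study the worst-case cost, in the uniform norm, of evaluating $m$ such functions at $k$ independent points, $k/m$ points for each function. Without skip connections, it is $\sqrt{km}\,W_1+k$ up to logarithmic factors. With arbitrary skip connections, it is at least $k^{1/6}\sqrt m\,W_1/18$ for small $\epsilon$, provided the connection weights are bounded and have limited precision; the biases are unrestricted. VC dimension gives only $\sqrt m\,W_1$. In the Kolmogorov–Arnold network of Montanelli and Yang, we reduce the factor $n(2n+1)$ of the inner stage to $O(\sqrt n\log n)$ for small $\epsilon$. For general Hölder functions and networks without skip connections, this and their factor $2n+1$ for the outer stage are optimal up to logarithms.

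## 1. Introduction

In 1974, Uhlig showed that many copies of an arbitrary Boolean function can be computed by a circuit that is asymptotically no larger than the circuit needed, in the worst case, for one copy [22]. Kretschmer found a quantum analogue in 2022 [11], and Holmgren and Rothblum showed in 2024 that a circuit of linear size can read many entries of a table at once [7]. Placing $k$ circuits side by side may therefore be very wasteful.

Neural networks are routinely placed side by side, and their sizes are added [18, Lem. 5.3]. Kolmogorov's 1957 superposition theorem [9] leads to a network that consists of little else. Montanelli and Yang started in 2019 from the formula
$$
f(x_1,\dots,x_n)=\sum_{j=0}^{2n}\phi_j\Big(\sum_{i=1}^n\lambda_i\psi(x_i+ja)\Big),\qquad a=\frac1{(2n+1)(2n+2)}, \tag{1}
$$
and replaced the Hölder function $\psi$ and Lipschitz approximations of the $\phi_j$ by very deep ReLU networks of sizes $W_\psi$ and $W_\phi$. Their bound [16, Thm. 4.1] is the sum
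$$
W\le n(2n+1)W_\psi+(2n+1)W_\phi. \tag{2}
$$
Schmidt-Hieber later changed the representation [19], and Lai and Shen the class of functions [13]. We ask instead whether the two factors in Equation (2) are necessary.

For one function, the optimal size is known. Yarotsky proved in 2018 that it is $W_1\asymp\epsilon^{-1/(2\alpha)}$ for $\alpha$-Hölder functions of one variable [24]. Shen, Yang and Zhang obtained the optimal dependence on width and depth in 2022 [20], and Siegel treated Sobolev and Besov spaces in 2023 [21]. The upper bounds rest on bit extraction [4], and the lower bounds on VC dimension [3, 6]. For $m$ functions evaluated at $k$ points, these results leave the size anywhere between $\sqrt m\,W_1$ and $kW_1$, and we know of no better published bounds.

In this paper, we improve both ends. For networks without skip connections, the answer is $\sqrt{km}\,W_1+k$ up to logarithmic factors. Thus $k$ copies of one function cost about $\sqrt k$ times as much as one, while $k$ different functions allow essentially no saving. The lower bound is a short argument: every layer must be wide, so the network cannot be very deep.

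Skip connections, which are allowed in [16], defeat that argument. Our hardest result is that $k^{1/6}\sqrt m\,W_1/18$ weights are still needed for small $\epsilon$, whatever the graph, if the connection weights lie in $[-1,1]$ and have at most about $W/\log W$ binary digits. The biases may be any real numbers, so bit extraction remains available. Within this class, there is no analogue of Uhlig's theorem for uniform approximation.

Section 2 fixes the setting, and Section 3 contains the constructions. The lower bounds are proved in Sections 4 and 5. Section 6 states the main theorem and its consequences for Equation (2).

## 2. Networks and simultaneous approximation

A *network* is a directed acyclic graph. A hidden unit applies $\sigma(t)=\max(t,0)$ to its *preactivation*, an affine function of its predecessors. An output unit returns its preactivation and has no successors. There is one *connection weight* per edge and one *bias* per non-input unit, and the *size* $W$ counts both. We call a network

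- *layered* if its edges only join consecutive layers, with the inputs in the first layer and the outputs in the last;
- *bounded* if its connection weights lie in $[-1,1]$;
- *bias-coded* if it is bounded and its connection weights are multiples of $2^{-\lceil W/\log W\rceil}$.

Biases are always arbitrary real numbers, and the graph may depend on the target. Logarithms are in base 2, and $c,C>0$ denote absolute constants.

Throughout, $\nu\ge1$, $0<\alpha\le1$, $0<\epsilon\le1/20$, and $I=[0,M]$ with $1\le M\le3$. Let $\mathcal H$ be the set of functions $g:I\to\mathbb R$ with $|g(x)-g(y)|\le\nu|x-y|^\alpha$, and let
$$
N=\Big(\frac{\nu}{2\epsilon}\Big)^{1/\alpha},\qquad W_1=\sqrt N.
$$
Note that $N\ge10$, $\alpha\ge1/N$ and $\epsilon\ge1/(2N)$.

Let $m$ divide $k$. Given $g_1,\dots,g_m\in\mathcal H$, we set $g_{q+m}=g_q$ and
$$
G(x_1,\dots,x_k)=\big(g_1(x_1),\dots,g_k(x_k)\big). \tag{3}
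$$
A network *approximates* $G$ if each of its $k$ outputs has error at most $\epsilon$ on all of $I^k$.

## 3. Simultaneous approximation by very deep ReLU networks

The networks of this section are layered, and their connection weights are $\pm1/2$ or integers bounded by an absolute constant. Duplicating units makes them bias-coded, at the cost of a constant factor in size.

Maxima, minima and medians of three numbers take $O(1)$ weights, as does passing a number to the next layer. Multiplication by an integer $B$, or by $2^{-t}$, takes $O(\log B)$, or $O(t)$, layers of constant width. A Boolean circuit of size $s$ can be simulated with $O(s^2)$ weights.

Sorting is a standard way to batch table look-ups [7]. In a continuous network, however, some addresses will lie between two valid values, and these must not disturb the other answers.

**Proposition 3.1 (Simultaneous selection).** *Let $l_0<\dots<l_P$ have gaps larger than $2$, and let $w_0,\dots,w_{P-1}\in[0,1]$. There is a network of size $O((P+k)\log^22k)$ with inputs $z_1,\dots,z_k$ whose $q$th output is $r+w_r$ whenever $l_r<z_q\le l_{r+1}-2$, whatever the other inputs are.*

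*Proof.* Let $\Gamma$ equal $r+w_r$ on $[l_r,l_{r+1}-2]$, be linear between these intervals, and be constant beyond them. It is nonnegative, nondecreasing and 1-Lipschitz. Call a pair $(z,y)$ *admissible* if $y\le\Gamma(z)$. In that case, $(z',y-\sigma(z-z'))$ is admissible for every $z'$.

Suppose first that $P\le k$. We feed the admissible pairs $(l_r,r+w_r)$ and $(z_q,0)$ to a sorting network of depth $O(\log2k)$ [1], with the first entries as keys. On inputs $(z,y)$ and $(z',y')$, a comparator returns $z_-=\min(z,z')$, $z_+=\max(z,z')$ and
$$
y_\pm=\max\{y-\sigma(z-z_\pm),\ y'-\sigma(z'-z_\pm)\}.
$$
All pairs remain admissible. Along the route of any key, with ties broken arbitrarily, the second entry never decreases.

After sorting, we replace the second entries by their prefix maxima, using $O(\log2k)$ layers of size $O(k)$. The pairs remain admissible because $\Gamma$ is nondecreasing. If $l_r<z_q\le l_{r+1}-2$, then the key $z_q$ now carries at least $r+w_r=\Gamma(z_q)$, and hence exactly this value.

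We then undo the comparators in reverse order. The old key $z$ receives $\max_\pm\{y_\pm-\sigma(z_\pm-z)\}$, and likewise for $z'$. The same two properties hold, so $r+w_r$ arrives at position $q$. Keeping the old keys costs $O(k\log^22k)$ weights.

If $P>k$, we split the pairs $(l_r,r+w_r)$ into $\lceil P/k\rceil$ groups and treat these in parallel. For each $q$, a binary tree takes the maximum of the results. ∎

**Proposition 3.2 (Simultaneous table look-up).** *Consider a table of $H$ bits, divided into records of $b$ bits. There is a network of size*
$$
O\big(\sqrt{kH}\log2k+k\log^22k+kb^2\big)
$$
*whose $q$th group of outputs is record number $u$ whenever its $q$th input is $u$, whatever the other $k-1$ inputs are. It can also carry $O(k)$ further numbers to its output.*

*Proof.* We group the records into rows of $B=\lceil\sqrt{H/k}\,\log(2k)/b\rceil$ records. There are $P\le\sqrt{kH}/\log2k+1$ rows. Row $r$, with bits $\beta_0,\beta_1,\dots$, is stored as $w_r=\sum_i2\beta_i3^{-i-1}$.

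We apply Proposition 3.1 with keys $3u$ and $l_r=3rB-1$, once to these words and once to zero words. For each valid input $u$, this gives $r=\lfloor u/B\rfloor$ and $w_r$, and hence $t=u-rB$.

Each input now has its own bit extractor of constant width, as in [4]:
$$
\omega_0=w_r,\qquad \beta_i=\sigma(3\omega_i-1)-\sigma(3\omega_i-2),\qquad \omega_{i+1}=3\omega_i-2\beta_i.
$$
In $O(Bb)$ layers, it accumulates $\sum_{0\le j<B}\sigma(\omega_{jb}-|t-j|)=\omega_{tb}$. Another $b$ steps, started from $\omega_{tb}$, return the record with $O(b^2)$ weights. The total size is $O((P+k)\log^22k+kBb+kb^2)$. The depth is $O(\log(P+k)+Bb)$, so carrying $O(k)$ numbers does not change this bound. ∎

**Proposition 3.3 (Simultaneous approximation of Hölder functions).** *Every map (3) is approximated by a layered, bias-coded network of size at most*
$$
C\sqrt{km}\,\log(2k)\,W_1+Ck\log^C(kW_1).
$$

*Proof.* Extend $g\in\mathcal H$ to $\mathbb R$ by constants. We first pass to a Lipschitz function, following Korneichuk [10]. By concavity, $\nu t^\alpha\le2(1-\alpha)\epsilon+2\alpha\epsilon Nt$. Hence
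$$
g_*(x)=(1-\alpha)\epsilon+\min_y\{g(y)+2\alpha\epsilon N|x-y|\}
$$
is $2\alpha\epsilon N$-Lipschitz and within $(1-\alpha)\epsilon$ of $g$.

Let $R=\lceil4N\rceil$, let $\eta\in(\alpha\epsilon/2,\alpha\epsilon]$ be a power of two, and let $y_u$ be an integer nearest to $(g_*(u/R)-g_*(0))/\eta$. Then $|y_{u+1}-y_u|\le1$, and
$$
|g(x)-g_*(0)-\eta y_u|\le\epsilon\qquad\text{whenever }|Rx-u|\le1. \tag{4}
$$
A *run* of $\ell=\lceil\log R\rceil$ consecutive values $y_u$ is described by its first value and its increments, which form a record of $O(\ell)$ bits. The $m$ functions together give a table of $H=O(mN)$ bits.

For each $q$ and each $s\in\{0,1/3,2/3\}$, let $z=Rx_q+s$. If $0\le z<2^{i+1}$ has fractional part at most $3/4$, then its binary digit of weight $2^i$ is
$$
\sigma(4(z-2^i)+1)-\sigma(4(z-2^i)).
$$
Subtracting and repeating gives the digits of $u=\lfloor z\rfloor$. A Boolean circuit finds the record that contains $y_u$, and Proposition 3.2 fetches all $3k$ records while carrying the $x_q$. We then recompute $u$, decode $y_u$, and form $g_*(0)+\eta y_u$. Apart from the look-up, this takes $O(\log^C(kW_1))$ weights for each $q$.

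The condition on the fractional part fails for at most one $s$. By Equation (4), the median of the three results has error at most $\epsilon$. This use of the median comes from [15]. ∎

The $n(2n+1)$ arguments of $\psi$ in Equation (1) depend on only $n$ variables, which gives a further saving.

**Proposition 3.4 (Approximation of the inner stage).** *Let $n\ge2$, $I=[0,2]$ and $\psi\in\mathcal H$. All the values $\psi(x_i+ja)$, $1\le i\le n$, $0\le j\le2n$, can be computed with error $\epsilon$ on $[0,1]^n$ by a layered, bias-coded network of size at most $C\sqrt n\log(n)W_1+(n\log N)^C$.*

*Proof.* In the previous proof, let $R$ be the least multiple of $1/a$ with $R\ge4N$. Put $R'=aR$ and $J=2n+1$. Given $0\le u\le R$, we need $y_{u+jR'}$ for $0\le j<J$. Write
$$
u=(rJ+i)R'+t\ell+t',\qquad 0\le i<J,\quad 0\le t'<\ell,\quad 0\le t\ell+t'<R'.
$$
Let record $(r,t)$ consist of the $2J$ runs that start at $(rJ+i')R'+t\ell$, $0\le i'<2J$. It contains all the required values. There are $(J+2)\lceil R'/\ell\rceil$ records of $O(J\ell)$ bits, so $H=O(N+n^2\ell)$. Only $3n$ look-ups are needed. ∎

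## 4. Lower bounds without skip connections

All our lower bounds use the same test functions. Let
$$
h=2/N,\qquad A=\nu h^\alpha=2^{1+\alpha}\epsilon,\qquad H=m(\lfloor N/2\rfloor-1)\ge mN/4.
$$
A *table* is an array of $H$ bits $T_q[u]$, with $1\le q\le m$ and $2\le u\le N/2$. We set $T_{q+m}=T_q$. Let $g_q$ interpolate linearly the values
$$
g_q(0)=0,\qquad g_q(h)=A,\qquad g_q(uh)=AT_q[u],
$$
and be constant afterwards. Since $|g_q(x)-g_q(y)|\le A\min(1,|x-y|/h)$, it belongs to $\mathcal H$.

From now on, inputs are restricted to $[0,1]^k$. If a network $F$ approximates the corresponding map $G$, then
$$
x_q=uh\quad\Longrightarrow\quad \operatorname{sign}(F_q(x)-A/2)=2T_q[u]-1. \tag{5}
$$
Because $A/2-\epsilon\ge\alpha\epsilon/2$, this remains true if the outputs change by less than $1/(4N^2)$.

**Proposition 4.1 (Normalization of the biases).** *Let a bounded network of size at most $W$ approximate a test map, and let at most $\Pi$ directed paths, including the trivial one, end at any unit. The biases can be changed, without changing the outputs, so that they are at most $(W+1)\Pi$ in absolute value. After this, perturbing all weights by at most $\delta$, while keeping the network bounded, changes the outputs by at most $W\Pi^2\delta$.*

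*Proof.* Each preactivation varies by at most $\Pi$ on the cube. We treat the hidden units in order. If a preactivation is everywhere positive, we subtract its minimum and compensate in the biases of its successors. If it is everywhere negative, we raise it until its maximum is zero.

All preactivations are now at most $\Pi$ in absolute value, which bounds the biases. A perturbation introduces an error of at most $W\Pi\delta$ at each unit, and these errors reach an output along at most $\Pi$ paths. ∎

Topological lower bounds on width are well known [12, 17]. Here we use one to limit the depth.

**Proposition 4.2 (Lower bounds for layered networks).** *Suppose that every map (3) is approximated by a layered network of size at most $W$. Then*
$$
W\ge c\sqrt{km}\,W_1/\sqrt{\log(kW_1)}.
$$
*If the networks are also bounded and $N$ is large enough in terms of $k$, then $W\ge c\sqrt{km/\log2k}\;W_1$.*

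*Proof.* Consider the network of a test map, and suppose that a hidden layer has fewer than $k$ units. By the Borsuk–Ulam theorem, this layer takes the same value at two antipodal points of the boundary of $[0,h]^k$. The outputs then agree at these points. But the points lie on opposite faces, so one component of $G$ differs there by $A>2\epsilon$, a contradiction. Hence the number of non-input layers is $L\le W/k$.

We use [3]: a fixed scalar ReLU architecture with $W'$ weights and $L'$ layers, skip connections allowed, produces at most $(4eHL')^{W'L'}$ sign patterns on $H\ge W'L'$ points.

To obtain a scalar network, add inputs $e_1,\dots,e_k$ and return $\sum_q\sigma(F_q+e_q)$. When $e_q=-A/2$ and the other new inputs are very negative, the result is positive exactly when $F_q>A/2$. Thus $H$ fixed points read the table, and we may take $W'=CW$ and $L'=2W/k$.

The first bound is clear if $W\ge kH$ or $H<W'L'$. Otherwise, since there are $W^{O(W)}$ graphs and $2^H$ tables, we get $H\le Ck^{-1}W^2\log(kH)$. This is the first bound.

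For the second, $\Pi$ is at most the product of the numbers of weights in the layers. So we may take $\Pi=(ek)^{W/k}\ge(W/L)^L$. By Proposition 4.1, Equation (5) survives rounding all weights toward zero to multiples of $1/(8N^2W\Pi^2)$. Counting the rounded networks gives
$$
H\le CW\big(k^{-1}W\log2k+\log(WN)\big).
$$
If the first term dominates, we are done. Otherwise $W\ge cN/\log N$, which is stronger for large $N$. ∎

## 5. Lower bounds with skip connections

With skip connections, a network may be narrow and have depth of order $W$, so we work in the space of biases instead. At each input, the signs of the preactivations turn out to be sensitive to only a few directions in this space. When $k$ is much larger than the number of these directions, we can cross the input cube while keeping them almost fixed. The bits read on the way then depend on few digits of the biases.

We need two tools. The first shows that a norm with fixed singular values can drift only polynomially in the number of steps.

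**Proposition 5.1 (Drift of norms with fixed singular values).** *Let $\Sigma$ be a positive diagonal matrix with at most $D$ distinct entries, let $O_0,\dots,O_\ell$ be orthogonal, $\ell\ge1$, and put $\|v\|_t=|\Sigma O_tv|$. If $\Lambda^{-1}\|v\|_t\le\|v\|_{t+1}\le\Lambda\|v\|_t$ for all $t$ and $v$, then*
$$
\|v\|_\ell\le e\,(D^2\Lambda\ell)^D\,\|v\|_0.
$$

*Proof.* Let $s_1>s_2>\cdots$ be the distinct entries, and split $U=O_{t+1}O_t^{\mathsf T}$ into the corresponding blocks. Both $\Sigma U\Sigma^{-1}$ and $\Sigma U^{\mathsf T}\Sigma^{-1}$ have norm at most $\Lambda$. Hence
$$
\|U_{ij}\|,\ \|U_{ji}\|\le\Lambda s_j/s_i,\qquad i<j.
$$
Put $B=D^2\Lambda\ell$. Define $\Sigma'$ by keeping the smallest entry and setting
$$
s'_i/s'_{i+1}=\max\{1,\ s_i/(Bs_{i+1})\}.
$$
Then $B^{-D}s_i\le s_i'\le s_i$. For $i<j$, either $s_i'=s_j'$ or $1<s_i'/s_j'\le s_i/(Bs_j)$.

In the first case, the blocks $(i,j)$ and $(j,i)$ of $\Sigma'U\Sigma'^{-1}-U$ vanish. In the second, both have norm at most $\Lambda/B$. Since $\|U\|=1$, it follows that $\|\Sigma'U\Sigma'^{-1}\|\le1+1/\ell$. Multiplying over the $\ell$ steps gives $|\Sigma'O_\ell v|\le e|\Sigma'O_0v|$, and we compare $\Sigma'$ with $\Sigma$. ∎

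The second tool is a weighted form of the ball-growing argument of Awerbuch [2] and Linial and Saks [14].

**Proposition 5.2 (Decomposition into clusters).** *Let a graph have at most $2^{2W-1}$ vertices. Suppose that there are at most $k$ colors, and that each vertex is eligible for at least $k/4$ of them. Then the vertices can be partitioned into colored clusters such that*

1. *each vertex is eligible for the color of its cluster;*
2. *no edge joins distinct clusters of the same color;*
3. *each cluster has a center, joined to its other vertices by paths inside the cluster of length at most $8W2^{8W/k}$.*

*Proof.* Let $p=2^{-8W/k}$. We process the colors one at a time. An uncolored vertex has weight $p^j$, where $j$ is the number of unprocessed colors for which it is eligible. Initially, the total weight is at most $1/2$, and we show that it never increases.

For the current color, consider the graph induced by the uncolored eligible vertices. Grow a ball about any vertex until the next sphere weighs at most $p$ times as much as the ball. Its radius $r$ satisfies $(1+p)^rp^k\le1$, so $r\le8W/p$. Make the ball a cluster, set the sphere aside, remove both, and repeat until this graph is empty.

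The vertices set aside carry at most a fraction $p$ of the weight of that graph, and their weights are now divided by $p$. So the total does not increase. At the end, an uncolored vertex would have weight $1$, so there is none. ∎

We shall also use Lebesgue's covering theorem [8]: if finitely many closed sets cover $[0,1]^d$ and no point lies in more than $d$ of them, then one of them meets two opposite faces.

**Proposition 5.3 (Lower bound for arbitrary graphs).** *Suppose that every map (3) is approximated by a bias-coded network of size at most $W$. If $N$ is large enough in terms of $k$, then*
$$
W\ge k^{1/6}\sqrt m\,W_1/18.
$$

*Proof.* Put $\kappa=k^{-1/3}$. It suffices to prove
$$
H\le73\kappa W^2. \tag{6}
$$
We may assume $W\ge N^{1/4}$, since otherwise we increase $W$ to $\lceil N^{1/4}\rceil$ and Equation (6) gives a contradiction. Below, $k$ is fixed, $W$ is large, and "poly" denotes a quantity bounded by a power of $W$ that depends only on $k$.

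*Step 1: a measure on the biases.* There are $2^{o(W^2)}$ choices of graph and connection weights. So one choice serves a set $\mathcal T$ of $2^{H-o(W^2)}$ tables. We fix it, and write $F(x,\theta)$ for the network with bias vector $\theta\in\mathbb R^P$, where $k\le P\le W$.

Apply Proposition 4.1 with $\Pi=2^W$. For each $T\in\mathcal T$, Equation (5) holds for all $\theta$ in a small cube of side $2^{-4W}$. These cubes are disjoint and lie in a cube $K_0$ of side $2^{2W}$. Comparing volumes gives $H\le7W^2$, which proves Equation (6) when $k<125$.

Assume now that $k\ge125$, and put
$$
D=\lceil k^{2/3}\rceil\le k/4,\qquad V=2W/\kappa,\qquad S=2^{2V/D}.
$$
Let $\mu$ be the uniform probability measure on the union of the small cubes.

*Step 2: removing concentration near affine subspaces.* We argue in the spirit of Wolff's two-ends reduction [23]. Every convex body $K\subset K_0$ satisfies
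$$
\mu(K)\le\min\{1,\ 2^{6W^2}\operatorname{vol}K/\operatorname{vol}K_0\},
$$
so the ratio $\mu(K)/(\operatorname{vol}K)^\kappa$ is bounded. Choose $K$ for which it is at least half its supremum. Comparison with $K_0$ gives $\mu(K)\ge\frac12(2^{-6W^2}\mu(K))^\kappa$, and hence
$$
\mu(K)\ge2^{-12\kappa W^2-2}. \tag{7}
$$
The conditional measure $\mu_K$ satisfies $\mu_K(K')\le2(\operatorname{vol}K'/\operatorname{vol}K)^\kappa$ for every convex $K'\subset K$.

By John's theorem, we may choose affine coordinates in which $\mathbb B\subset K\subset P\mathbb B$, where $\mathbb B$ is the Euclidean unit ball. Let $E$ be a subspace of dimension $j\le D$, and let $Z$ be a section of $K$ by a translate of $E^\perp$. Since $K$ contains $(1-1/P)Z+P^{-1}(\mathbb B\cap E)$, we have $\operatorname{vol}_{P-j}Z\le\mathrm{poly}\cdot\operatorname{vol}K$. Integrating over $E$ shows that affine functions $l_1,\dots,l_j$ with independent gradients satisfy
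$$
\mu_K\{|l_1|\le r_1,\dots,|l_j|\le r_j\}\le\mathrm{poly}\cdot\Big(\frac{r_1\cdots r_j}{|\nabla l_1\wedge\dots\wedge\nabla l_j|}\Big)^\kappa. \tag{8}
$$

*Step 3: patterns.* The points $uh$ and $1$ divide $[0,1]$ into grid points and open intervals. The *pattern* of $(x,\theta)$ records the part that contains each $x_q$. It also records the signs, in $\{-,0,+\}$, of the hidden preactivations and of the numbers $F_q-A/2$. There are at most $3^W\mathrm{poly}$ patterns.

Once a pattern $\tau$ is fixed, these $P$ quantities are affine in $(x,\theta)$. The pairs with pattern $\tau$ therefore form a convex set given by $O(W)$ affine conditions. Let $K_\tau$ be its projection on the space of biases, and call $\tau$ *regular* if $K_\tau$ has nonempty interior.

Each unit has its own bias, so the gradients in $\theta$ of the $P$ affine functions form a unitriangular matrix. A pattern with $z$ zero signs thus has $\dim K_\tau\le P+k-z$. In particular, a regular pattern has at most $k$ zero signs.

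For regular $\tau$, Fourier–Motzkin elimination of $x_1,\dots,x_k$ gives a list $\mathcal L_\tau$ of poly many affine functions, with unit gradients, such that
$$
\{l>0\text{ for all }l\in\mathcal L_\tau\}\subset K_\tau\subset\{l\ge0\text{ for all }l\in\mathcal L_\tau\}. \tag{9}
$$
Say that $\tau'$ *refines* $\tau$ if it is obtained by changing some zero signs and replacing some grid points by adjacent intervals; we allow $\tau'=\tau$. A regular pattern has at most $3^{2k}$ refinements. Let $\mathcal L^*_\tau$ be the concatenation of the lists $\mathcal L_{\tau'}$ over its regular refinements. This list still has poly many members.

*Step 4: there are few sensitive directions.* Put $v_l=\nabla l/l(\theta)$. Call $\theta\in K$ *good* if it lies in a small cube, lies in no $K_\tau$ with $\tau$ irregular, and satisfies
$$
|l(\theta)|\ge2^{-V},\qquad |v_{l_1}\wedge\dots\wedge v_{l_D}|\le2^V \tag{10}
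$$
for every regular $\tau$ and all $l,l_1,\dots,l_D\in\mathcal L_\tau^*$.

By Equation (8), the first inequality fails for a given $l$ with probability at most $2^{-2W}\mathrm{poly}$. Suppose that it holds for all $l$, but that the second fails for a given tuple. Then every $|l_i(\theta)|$ lies in $[2^{-V},2^{DV}]$. Rounding these numbers up to powers of two $r_i$ leaves poly many cases, each with
$$
r_1\cdots r_D\le2^{D-V}|\nabla l_1\wedge\dots\wedge\nabla l_D|.
$$
So this event also has probability at most $2^{-2W}\mathrm{poly}$. There are at most $3^W\mathrm{poly}$ tuples, and the irregular $K_\tau$ are null sets. Hence the good vectors have $\mu_K$-measure at least $1/2$.

Fix a good $\theta$ and a regular $\tau$. Choose vectors $v_l$, $l\in\mathcal L_\tau^*$, one after another, each as far as possible from the span of the previous ones. These distances do not increase, and the product of the first $D$ is at most $2^V$. So every $v_l$ lies within $2^{V/D}$ of a subspace $E_\tau$ spanned by at most $D-1$ of the gradients. Writing $\pi_\tau$ for the orthogonal projection on $E_\tau$, we obtain, for large $W$,
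$$
\sum_{l\in\mathcal L^*_\tau}(v_l\cdot v)^2\le S^2\big(|v|^2+4^V|\pi_\tau v|^2\big),\qquad v\in\mathbb R^P. \tag{11}
$$

*Step 5: a continuous family of norms.* Keep $\theta$ fixed. Let $X_\tau$ be the set of inputs $x$ for which $(x,\theta)$ has pattern $\tau$. We consider only nonempty $X_\tau$, whose patterns are all regular.

By compactness, there is $\rho>0$ with the following property: if several $X_\tau$ come within $\rho$ of one point, then their closures have a common point. Because the preactivations are continuous, their patterns all refine the pattern of that common point.

Put $w_\tau(x)=\sigma(1-\operatorname{dist}(x,X_\tau)/\rho)$. For each $x$, we can thus choose a regular pattern $\hat\tau(x)$ that is refined by every $\tau$ with $w_\tau(x)>0$. Define
$$
Q_x(v)=S^2|v|^2+\sum_\tau w_\tau(x)\sum_{l\in\mathcal L_\tau}(v_l\cdot v)^2.
$$
The inner sums are Dikin's quadratic forms [5]. The form $Q_x$ is continuous in $x$, and Equation (11) gives
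$$
S^2|v|^2\le Q_x(v)\le2S^2\big(|v|^2+4^V|\pi_{\hat\tau(x)}v|^2\big). \tag{12}
$$
In particular, its eigenvalues from the $D$th largest onward lie in $[S^2,2S^2]$.

Let $\theta$ have table $T$, and let $\theta'$ lie in the small cube of a table $T'$. We claim that
$$
x_q=uh\ \text{ and }\ Q_x(\theta'-\theta)<1\quad\Longrightarrow\quad T'_q[u]=T_q[u]. \tag{13}
$$
Indeed, let $x\in X_\tau$. Since $w_\tau(x)=1$, we have $l(\theta')>0$ for all $l\in\mathcal L_\tau$. By Equation (9), some pair $(x',\theta')$ has pattern $\tau$. Then $x_q'=uh$, and the claim follows from Equation (5).

*Step 6: crossing the cube.* We label each $x$ by

- a closed grid cell that contains it;
- the pattern $\hat\tau(x)$;
- the numbers $w_\tau(x)$ for the refinements $\tau$ of $\hat\tau(x)$, rounded down to powers of two, or to zero when they are below $4^{-V}$.

There are at most $3^W\mathrm{poly}\le2^{2W-1}$ labels. The terms rounded to zero contribute at most $S^2|v|^2$ to $Q_x(v)$. Hence $Q_x\le2Q_y$ whenever $x$ and $y$ have the same label.

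For each label that occurs, let $Y$ be the closure of its set of points, and let $Q_Y$ be the form at one of these points. We join two labels by an edge if their sets $Y$ intersect. By continuity, $Q_Y\le4Q_{Y'}$ for neighbors. Write the $i$th largest eigenvalue of $Q_Y$ as $4^{e_i(Y)}$. By the min–max principle, $e_i$ changes by at most $1$ along an edge.

Take $d=\lceil k/2\rceil$ colors, identified with the residues modulo $d$. Declare $Y$ eligible for a color if none of the integers $\lfloor e_i(Y)\rfloor$, $i<D$, has that residue. This is Kolmogorov's device of shifted gaps [9]. Each vertex is eligible for at least $d-D\ge k/4$ colors, so Proposition 5.2 applies.

Within a cluster, no $e_i$ with $i<D$ can jump over a forbidden interval $[t,t+1)$, so it varies by less than $k$. Let $\Sigma$ have the entries $2^{e_i}$ of the center $Y_0$ for $i<D$, and the entry $S$ otherwise. For each $Y$ in the cluster, $Q_Y(v)^{1/2}$ is then within a factor $2^k$ of $|\Sigma O_Yv|$, for some orthogonal $O_Y$. We apply Proposition 5.1 with $\Lambda=2^{2k+1}$ and $\ell\le8W2^{8W/k}$. For large $W$, it gives
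$$
Q_x\le2^{20DW/k}\,Q_{Y_0} \tag{14}
$$
at every point $x$ of every set in the cluster.

Identify each cluster with the union of its sets. Clusters of the same color are disjoint, so no point lies in more than $d$ clusters. Call $q$ *crossed* if some cluster meets both faces $x_q=0$ and $x_q=1$. Lebesgue's theorem, applied to a $d$-dimensional face of the cube, shows that any $d$ indices include a crossed one. Therefore, at least $k/2$ indices are crossed.

A cluster that meets both of these faces also meets every hyperplane $x_q=uh$. Otherwise each of its sets, being contained in a grid cell, would lie strictly on one side, and the cluster would be disconnected in the graph.

Put $\delta=2^{-10DW/k}/(4S)$. Equations (12)–(14) now show that for each crossed $q$ there is a subspace $E_q$, one of the $E_\tau$, such that
$$
|\theta'-\theta|\le\delta\ \text{ and }\ |\pi_{E_q}(\theta'-\theta)|\le2^{-V}\delta\quad\Longrightarrow\quad T_q'=T_q. \tag{15}
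$$

*Step 7: counting.* We assign a code to each good $\theta$. It lists the crossed indices and the subspaces $E_q$. It also gives the cell of $\theta$ in a fixed grid with cells of diameter $\delta$, and the cell of each $\pi_{E_q}\theta$ in a fixed grid on $E_q$ with cells of diameter $2^{-V}\delta$.

Each $E_q$ is spanned by fewer than $D$ gradients from one list $\mathcal L_\tau^*$, so there are at most $3^W\mathrm{poly}$ choices for it. Since $|\theta|\le W$, everything except the cell of $\theta$ takes $o(W^2)$ bits. The whole code takes at most
$$
W\log(1/\delta)+o(W^2)=\Big(\frac{10D}{k}+\frac4{\kappa D}\Big)W^2+o(W^2)\le24\kappa W^2+o(W^2)
$$
bits.

By Equation (15), the code determines $T_q$ for at least $k/2$ indices. It therefore determines at least half of $T_1,\dots,T_m$, and is compatible with at most $2^{H/2}$ tables. On the other hand, by Equation (7) and Step 4, the good vectors meet at least $2^{H-12\kappa W^2-o(W^2)}$ small cubes. Hence $H/2\le36\kappa W^2+o(W^2)$, which proves Equation (6). ∎

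## 6. Main theorem

**Theorem 6.1 (Size of simultaneous approximations).** *Let $\nu\ge1$, $0<\alpha\le1$, $0<\epsilon\le1/20$ and $W_1=(\nu/2\epsilon)^{1/(2\alpha)}$, and let $m$ divide $k$. Every map (3) is approximated by a layered, bias-coded network of size at most*
$$
C\sqrt{km}\,\log(2k)\,W_1+Ck\log^C(kW_1).
$$
*Conversely, in each of the following classes some map (3) requires size at least*

1. *$c\sqrt{km}\,W_1/\sqrt{\log(kW_1)}+ck$, for layered networks with arbitrary real weights;*
2. *$c\sqrt{km/\log2k}\;W_1$, for bounded layered networks, if $W_1$ is large enough in terms of $k$;*
3. *$k^{1/6}\sqrt m\,W_1/18$, for bias-coded networks with arbitrary skip connections, if $W_1$ is large enough in terms of $k$.*

*Proof.* Combine Propositions 3.3, 4.2 and 5.3, and note that $k$ outputs need $k$ biases. ∎

We return to Equation (1). Its *inner stage* is the map $x\mapsto(\psi(x_i+ja))_{i,j}$ on $[0,1]^n$. Its *outer stage* is the map $y\mapsto(\phi_j(y_j))_j$ on $[0,3]^{2n+1}$.

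**Corollary 6.2 (The two stages of the Kolmogorov–Arnold network).** *Let $n\ge2$ and $\nu,\nu'\ge1$. Let $\psi$ range over the $(\nu,\alpha)$-Hölder functions, and the $\phi_j$ over the $\nu'$-Lipschitz functions. For accuracies $\epsilon_\psi,\epsilon_\phi$ that are small enough in terms of $n$, put*
$$
W_\psi=(\nu/2\epsilon_\psi)^{1/(2\alpha)},\qquad W_\phi=(\nu'/2\epsilon_\phi)^{1/2}.
$$
*Up to absolute constants, the worst-case sizes satisfy the following bounds.*

| Stage | Equation (2) | Sufficient | Necessary (bounded, layered) | Necessary (bias-coded, any graph) |
|---|---|---|---|---|
| Inner | $n(2n+1)W_\psi$ | $\sqrt n\,\log(n)\,W_\psi$ | $\sqrt{n/\log n}\;W_\psi$ | $n^{1/6}W_\psi$ |
| Outer | $(2n+1)W_\phi$ | $nW_\phi$ | $nW_\phi/\sqrt{\log n}$ | $n^{2/3}W_\phi$ |

*Proof.* The upper bound for the inner stage is Proposition 3.4. For the outer stage, we place side by side $2n+1$ networks from Proposition 3.3 with $k=1$.

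The outputs of the inner stage with $j=0$ form the map (3) with $k=n$ and $m=1$. The outer stage is that map with $k=m=2n+1$. Theorem 6.1 gives the lower bounds. ∎

The error estimate in [16, Thm. 4.1] uses only the accuracy of the individual values $\psi(x_i+ja)$. For small $\epsilon$, that theorem therefore holds with its leading term $n(2n+1)W_\psi$ replaced by $C\sqrt n\log(n)W_\psi$.

## 7. Discussion

For networks without skip connections, the cost of both stages of the Kolmogorov–Arnold network is now known up to logarithmic factors. In each case, it exceeds the VC dimension bound by about the square root of the number of independent inputs.

With skip connections, our result is not known to be sharp. The best exponent of $k$ for bias-coded networks lies between $1/6$ and $1/2$. We have also not treated networks that combine skip connections with connection weights of unlimited precision. There, the sets $K_\tau$ are no longer convex, and Equation (9) would need a replacement.

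Finally, the lower bounds concern the two vector-valued stages, in the worst case over the regularity classes used in [16]. They do not apply to the particular inner function of that paper, whose recursive structure we have not used, or to the scalar sum in Equation (1). It would be interesting to know whether a sum $g_1(x_1)+\dots+g_k(x_k)$ is as expensive to approximate uniformly as the list of its terms.
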